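\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand\XX{\mathcal{X}}
\newcommand\YY{\mathcal{Y}}
\newcommand\WW{\mathcal{W}}
\newcommand\Real{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\VDP{$\eps$-\textit{DP}}
\newcommand\Loss[3]{\textsf{\small\$}(#1,#2,#3)}
\newcommand\LT{\overline{L}}
\newcommand\dd{\mathrm{d}}

\begin{document}

\title{Optimality of the Laplace Mechanism\\
over continuous queries\\
follows from comparing thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private mechanism blurs the answer to a query, at some
cost to the observer who relies on that answer. Fernandes, McIver and
Morgan proved that when the answers range over a real interval, the
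truncated Laplace mechanism minimises this cost for every prior and every
Lipschitz loss that grows with the error. Their proof passes through
discrete approximations. It rests on the optimality of the Geometric
mechanism, on refinement of hyper-distributions and on
Kantorovich--Rubinstein duality.

We give a short, direct proof that uses none of these. It also shows that
the Lipschitz condition can be dropped, a question they left open.

The method is to express the probability of any event as the probability
that the Laplace output exceeds a threshold. Privacy forces that threshold
to be non-decreasing in the input. By an argument going back to Karlin and
Rubin and to Lehmann, freezing it at a suitable input can only help the
observer.
\end{abstract}

\section{Introduction}
\subsection{The known theorem, and a shorter route to it}

Differential privacy \cite{DMNS} is achieved by reporting a randomised
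version of a query's answer. An observer combines the report with her prior
knowledge, makes a guess, and suffers a loss that depends on how wrong she
is. Observers differ in their priors and in their losses, so one might
expect each to prefer a different mechanism. For counting queries, however,
Ghosh, Roughgarden and Sundararajan \cite{GRS} showed that the Geometric
mechanism is best for all of them at once: it is \emph{universally optimal}.

Fernandes, McIver and Morgan \cite[Thm.~5]{FMM} proved the corresponding
theorem for answers in $[0,1]$, with the truncated Laplace mechanism in
place of the Geometric. They discretise the prior, the loss and the
mechanisms, and apply \cite{GRS}, whose own proof analyses the vertices of
a linear program. They then compare the posteriors of the Geometric and
Laplace mechanisms, bound the earth-moving distance between them, and let
the grid become fine.

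Working on the interval itself turns out to be easier. Given any private
mechanism and any rule for choosing among finitely many guesses from its
output, we write down a rule for the Laplace mechanism that does at least
as well \emph{at every input}. The check takes the intermediate value
theorem and one telescoping sum. Averaging over the prior then gives the
theorem.

\textsc{in summary}: \textbf{we prove the whole of \cite[Thm.~5]{FMM} from
the definitions, with no grid, no error estimates and no continuity
assumption on the loss.}

\section{Privacy, expected loss\\ and the optimality theorem}

\subsection{Private mechanisms}
Fix $\eps>0$, and let $\XX=[0,1]$ be the set of inputs, that is of true
answers. A \emph{mechanism} $K$ gives for each $x\in\XX$ a probability
measure $K(x)$ on a measurable space $\YY$ of outputs. As in \cite{FMM} it
is described by a density:
\[
  K(x)(E)=\int_E k(x,y)\,\mu(\dd y),
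\]
with $k\geq0$ jointly measurable and $\mu$ a $\sigma$-finite measure.
Point masses, written in \cite{FMM} as Dirac deltas, correspond to atoms of
$\mu$.

\begin{definition}[privacy]
The mechanism $K$ is \VDP\ if for all $x,x'\in\XX$ and all events
$E\subseteq\YY$
\begin{equation}\label{e:dp}
  K(x)(E)\;\leq\;e^{\eps|x-x'|}\,K(x')(E).
\end{equation}
\end{definition}

In particular, whether an event has positive probability does not depend on
the input.

\subsection{Priors; loss functions; expected loss}\label{s:loss}
A \emph{prior} is a Borel probability measure $\pi$ on $\XX$. The observer
has a non-empty set $\WW$ of guesses, and she loses $\ell(w,x)\in\Real$ by
guessing $w$ when the input is $x$. We assume throughout that each
$\ell(w,\cdot)$ is Borel and $\pi$-integrable, as it certainly is when it
is Lipschitz.

\begin{definition}[legal loss]
The loss $\ell$ is \emph{legal} if
\[
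  \ell(w,x)=m(|\theta(w)-x|,\,x)
\]
for some $\theta\colon\WW\to[0,1]$ and some $m$ that is non-decreasing in
its first argument.
\end{definition}

\begin{definition}[expected loss]\label{d:loss}
With
\[
  g_w(y):=\int_\XX\ell(w,x)\,k(x,y)\,\pi(\dd x),
\]
the expected loss of an observer who responds optimally to each output is
\begin{equation}\label{e:loss}
  \Loss{\pi}{K}{\ell}:=\int_\YY\,\inf_{w\in\WW}g_w(y)\;\mu(\dd y).
\end{equation}
\end{definition}

These are Defs.~15 and~2 of \cite{FMM}. To give \eqref{e:loss} a meaning,
that paper asks for a sequence of guesses $v_1,v_2,\ldots$ with
\begin{equation}\label{e:count}
  \inf_{w\in\WW}g_w=\inf_j g_{v_j}.
\end{equation}
Equality $\mu$-almost everywhere is enough, and for \VDP\ mechanisms it can
always be arranged.%
\footnote{By \eqref{e:dp}, for each $x$ we have
$k(x,y)\leq e^\eps k(0,y)$ for almost every $y$. By Fubini's theorem,
$k(\cdot,y)$ is therefore $\pi$-essentially bounded for all $y$ outside one
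null set. For those $y$, the number $g_w(y)$ is finite and depends
continuously on $\ell(w,\cdot)\in L^1(\pi)$. As $L^1(\pi)$ is separable, we
can choose the $v_j$ so that the $\ell(v_j,\cdot)$ are dense among the
$\ell(w,\cdot)$.}
Each $g_w$ is $\mu$-integrable by Fubini's theorem, so \eqref{e:loss} is
well defined in $[-\infty,\infty)$.

\subsection{The Laplace mechanism and its truncation}
The \emph{Laplace mechanism} $L$ has outputs in $\Real$, with Lebesgue
density $\frac{\eps}{2}e^{-\eps|y-x|}$. It is \VDP\ by the triangle
inequality.

The \emph{truncated} mechanism $\LT$ reports $0$ in place of any negative
output and $1$ in place of any output above $1$, so it too is \VDP. We take
its $\mu$ to be Lebesgue measure on $(0,1)$ plus unit masses at $0$ and
$1$. Its density is that of $L$ on $(0,1)$, and equals the tail integrals
$\frac12e^{-\eps x}$ at $y=0$ and $\frac12e^{-\eps(1-x)}$ at $y=1$.

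\subsection{The theorem}
\begin{theorem}[universal optimality]\label{t:main}
For every \VDP\ mechanism $K$ on $[0,1]$, every prior $\pi$ and every legal
loss $\ell$,
\[
  \Loss{\pi}{\LT}{\ell}\;\leq\;\Loss{\pi}{K}{\ell}.
\]
\end{theorem}

This contains \cite[Thm.~5]{FMM}, which assumes in addition that
$\YY=[0,1]$, that $\pi$ is continuous and that $\ell$ is Lipschitz.

\section{The proof in outline}
\begin{enumerate}[(a)]
\item (\S\ref{s:thr}) The probability that $K$ gives to an event at input
$x$ is the probability that the output of $L$ exceeds some threshold
$c(x)$. Privacy makes $c$ non-decreasing.

\item (\S\ref{s:freeze}) Arrange the observer's guesses from left to right.
Each event ``she guesses at least this far right'' has such a threshold.
Freeze it at the input where the two neighbouring guesses are equally good.
The frozen thresholds define a rule for $L$ that is no worse at any input.

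\item (\S\ref{s:routine}, \S\ref{s:final}) Expected loss is an infimum over
rules with finitely many guesses, and truncating $L$ does not change it.
The theorem follows.
\end{enumerate}

\section{Events and their thresholds}\label{s:thr}
\subsection{Privacy makes thresholds monotone}
On input $x$, the output of $L$ exceeds a real number $c$ with probability
$F(x-c)$. Here $F\colon\Real\to(0,1)$ is the Laplace distribution function,
the increasing bijection
\[
  F(u)=\begin{cases}
    \frac12e^{\eps u} & \text{if } u\leq0,\\[.3ex]
    1-\frac12e^{-\eps u} & \text{if } u\geq0.
  \end{cases}
\]

\begin{lemma}\label{l:thr}
Let $K$ be \VDP, and let $E$ be an event whose probability $p(x):=K(x)(E)$
lies strictly between $0$ and $1$. Define its \emph{threshold} $c(x)$ by
\[
  p(x)=F(x-c(x)).
\]
Then $c$ is non-decreasing on $[0,1]$.
\end{lemma}

\begin{IEEEproof}
Since $c(x)=x-F^{-1}(p(x))$, we must show for $x<x'$ that
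\begin{equation}\label{e:lip}
  F^{-1}(p(x'))-F^{-1}(p(x))\;\leq\;x'-x.
\end{equation}
Applied to $E$ and to its complement, \eqref{e:dp} says that $\ln p$ and
$\ln(1-p)$ are $\eps$-Lipschitz. Now
\[
  F^{-1}(q)=\begin{cases}
    \ln(2q)/\eps & \text{if } q\leq\frac12,\\[.3ex]
    -\ln(2(1-q))/\eps & \text{if } q\geq\frac12,
  \end{cases}
\]
so \eqref{e:lip} holds when $p(x)$ and $p(x')$ are both at most $\frac12$
or both at least $\frac12$. Otherwise, $p$ being continuous, there is a $z$
between $x$ and $x'$ with $p(z)=\frac12$. Add the inequalities
\eqref{e:lip} for the pairs $x,z$ and $z,x'$.
\end{IEEEproof}

\subsection{Example: why the whole interval is needed}
Suppose the only inputs were $0$ and $1$. The truncated Geometric mechanism
reports the wrong one with probability $1/(1+e^\eps)$, which is less than
$\frac12e^{-\eps/2}=F(-\frac12)$. The event ``report $1$'' therefore has
$c(0)>\frac12>c(1)$. Thus Lem.~\ref{l:thr} fails without the intermediate
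input $z$, which explains how the Geometric can beat the Laplace when
privacy is required only on a grid.

\section{Remappings; freezing the thresholds}\label{s:freeze}
\subsection{The Laplace is no worse at any input}
A \emph{remapping} for $K$ is a map $r\colon\YY\to\WW$ that takes finitely
many values, each on a measurable set. An observer who guesses $r(y)$ on
seeing $y$ has, at input $x$, the average loss
\[
  R_{K,r}(x):=\int_\YY\ell(r(y),x)\,k(x,y)\,\mu(\dd y).
\]

\begin{lemma}\label{l:freeze}
Let $K$ be \VDP\ and $\ell$ legal. For every remapping $r$ for $K$ there is
a remapping $s$ for $L$ such that
\[
  R_{L,s}(x)\;\leq\;R_{K,r}(x)\qquad\text{for all }x\in[0,1].
\]
\end{lemma}

\begin{IEEEproof}
List the guesses that $r$ makes with positive probability as
$w_0,\ldots,w_n$, with $\theta(w_0)\leq\cdots\leq\theta(w_n)$. For
$1\leq i\leq n$ put
\begin{align*}
  t_i&:=\tfrac12\bigl(\theta(w_{i-1})+\theta(w_i)\bigr),\\
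  d_i(x)&:=\ell(w_i,x)-\ell(w_{i-1},x).
\end{align*}
An input $x\leq t_i$ is at least as close to $\theta(w_{i-1})$ as to
$\theta(w_i)$, so legality gives $d_i(x)\geq0$. Likewise $d_i(x)\leq0$ for
$x\geq t_i$.

The event $E_i:=\{y: r(y)\in\{w_i,\ldots,w_n\}\}$ has probability strictly
between $0$ and $1$. Let $c_i$ be its threshold. Averaging the identity
$\ell(w_j,x)=\ell(w_0,x)+\sum_{i\leq j}d_i(x)$ over the guess $w_j$ gives
\begin{equation}\label{e:K}
  R_{K,r}(x)=\ell(w_0,x)+\sum_{i=1}^n d_i(x)\,F\bigl(x-c_i(x)\bigr).
\end{equation}

Now freeze each $c_i$ at $t_i$. The frozen values are in order:
\[
  c_i(t_i)\;\leq\;c_i(t_{i+1})\;\leq\;c_{i+1}(t_{i+1}),
\]
first by Lem.~\ref{l:thr} and then because $E_{i+1}\subseteq E_i$. Define
\[
  s(y):=w_j,\quad\text{where } j=\#\{i: c_i(t_i)<y\}.
\]
Then $s(y)\in\{w_i,\ldots,w_n\}$ exactly when $y>c_i(t_i)$, so the same
averaging gives
\begin{equation}\label{e:L}
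  R_{L,s}(x)=\ell(w_0,x)+\sum_{i=1}^n d_i(x)\,F\bigl(x-c_i(t_i)\bigr).
\end{equation}

Compare the $i$th terms, using Lem.~\ref{l:thr} again. If $x\leq t_i$ then
$d_i(x)\geq0$ and $c_i(t_i)\geq c_i(x)$. If $x\geq t_i$ then $d_i(x)\leq0$
and $c_i(t_i)\leq c_i(x)$. As $F$ is increasing, in both cases the term in
\eqref{e:L} is at most the term in \eqref{e:K}.
\end{IEEEproof}

\subsection{Example of the construction}
Take $\eps=1$, $\WW=\{0,1\}$ and $\ell(w,x)=|w-x|$. Let $K$ report $1$ with
probability $(1+x)/3$ and $0$ otherwise, which satisfies \eqref{e:dp}, and
let $r$ accept the report. The threshold $c_1$ rises from about $0.41$ at
$x=0$, through $\frac12$ at $t_1=\frac12$, to about $0.59$ at $x=1$. So $s$
guesses $1$ just when the Laplace output exceeds $\frac12$. At either end
of the interval the average loss falls from $\frac13$ to
$\frac12e^{-1/2}\approx0.30$.

\section{From remappings to expected loss}\label{s:routine}
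Two routine facts connect Lem.~\ref{l:freeze} with the statement of
Thm.~\ref{t:main}.

\subsection{Finitely many guesses suffice}
\begin{lemma}\label{l:finite}
For every \VDP\ mechanism $K$,
\[
  \Loss{\pi}{K}{\ell}=\inf_r\int_\XX R_{K,r}\,\dd\pi,
\]
where $r$ ranges over the remappings for $K$.
\end{lemma}

\begin{IEEEproof}
By Fubini's theorem $\int R_{K,r}\,\dd\pi=\int g_{r(y)}(y)\,\mu(\dd y)$,
which is at least \eqref{e:loss}. Conversely, take the $v_j$ of
\eqref{e:count} and let $r_N(y)$ be the first of $v_1,\ldots,v_N$ that
minimises $g_{v_j}(y)$ (and $v_1$ on the null set where these are not all
defined). Then
\[
  \int R_{K,r_N}\,\dd\pi=\int\min_{j\leq N}g_{v_j}\,\dd\mu .
\]
The integrands decrease from the integrable $g_{v_1}$ to $\inf_w g_w$, so
by monotone convergence the integrals tend to \eqref{e:loss}.
\end{IEEEproof}

\subsection{Truncation costs nothing}
\begin{lemma}\label{l:trunc}
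$\Loss{\pi}{\LT}{\ell}=\Loss{\pi}{L}{\ell}$.
\end{lemma}

\begin{IEEEproof}
The outputs in $(0,1)$ contribute equally to the two sides. For $y\leq0$
the density of $L$ is $\eps e^{\eps y}\cdot\frac12e^{-\eps x}$, that is the
mass $\LT$ puts at $0$ times a positive factor independent of $x$. The
factor comes out of the infimum in \eqref{e:loss}, and
$\int_{-\infty}^0\eps e^{\eps y}\,\dd y=1$. So the outputs $y\leq0$ of $L$
contribute exactly what the output $0$ of $\LT$ does. The same holds for
$y\geq1$, with the factor $\eps e^{-\eps(y-1)}$.
\end{IEEEproof}

\section{Universal optimality}\label{s:final}
\begin{IEEEproof}[Proof of Thm.~\ref{t:main}]
Let $r$ be any remapping for $K$, and let $s$ be the remapping for $L$
given by Lem.~\ref{l:freeze}. Then
\begin{align*}
  \Loss{\pi}{\LT}{\ell}
    &=\Loss{\pi}{L}{\ell}
      &&\text{by Lem.~\ref{l:trunc}}\\
    &\leq\textstyle\int R_{L,s}\,\dd\pi
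      &&\text{by Lem.~\ref{l:finite} for $L$}\\
    &\leq\textstyle\int R_{K,r}\,\dd\pi
      &&\text{by Lem.~\ref{l:freeze}.}
\end{align*}
By Lem.~\ref{l:finite} for $K$, the infimum of the last line over $r$ is
$\Loss{\pi}{K}{\ell}$.
\end{IEEEproof}

\section{Related work}
The theorem for Lipschitz losses is due to Fernandes, McIver and Morgan
\cite{FMM}, and theirs is the only earlier proof of it that we know.
Universal optimality, the role of remapping and the harmlessness of
truncation all appear for counting queries in Ghosh et al.\ \cite{GRS}.
Gupte and Sundararajan \cite{GS} treat minimax observers, Brenner and
Nissim \cite{BN} show that universal optimality fails for other kinds of
query, and Fernandes et al.\ \cite{FMPD} study it for more general metrics.
The metric form \eqref{e:dp} of privacy follows Chatzikokolakis et al.\
\cite{CABP}.

The idea of Lem.~\ref{l:freeze} is classical in statistics. Karlin and
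Rubin \cite{KR} improve an arbitrary decision rule to a threshold rule by
matching probabilities at the points where neighbouring losses cross.
Lehmann \cite{Lehmann} compares two different experiments in this way, and
the monotonicity in Lem.~\ref{l:thr} is his condition for one to be more
accurate than the other. Quah and Strulovici \cite{QS} extend both results
to a wider class of payoffs. Such comparisons are usually stated for
experiments with monotone likelihood ratios, which a private mechanism need
not have. Here the outputs of $K$ are ordered by the guesses they lead to,
and no such hypothesis is used.

Lem.~\ref{l:thr} also has antecedents. In the language of hypothesis
testing, it says that $K$ distinguishes two inputs no better than $L$ does.
Dong, Roth and Su \cite{DRS} obtain the Laplace trade-off curve as the
limit of many small steps of pure differential privacy, and our lemma is a
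direct form of that observation. For counts, Awan and Slavkovi\'c \cite{AS}
apply privacy to an event and its complement, and compare the result with a
shifted distribution function to find most powerful private tests. That is
a discrete counterpart of our argument for two guesses. What we add to
these ingredients is the observation that together they prove the
continuous optimality theorem outright.

The closest work on private decision-making is by Schmutte and Yoder
\cite{SY}, who show that the Geometric mechanism is optimal for counts in
all monotone decision problems. They note that Lehmann's comparison does
not apply directly, and introduce a new order on distributions of
posteriors instead. Their inputs form a finite set, so reaching
Thm.~\ref{t:main} from their result would still require a passage from the
Geometric to the Laplace.

Among mechanisms that add independent noise, Koufogiannis, Han and Pappas
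\cite{KHP} prove that the Laplace minimises mean squared error. Awan and
Ramasethu \cite[Thm.~16]{AR} show that log-concave canonical noise, of
which the Laplace is an example, is stochastically smallest for its privacy
guarantee. In Thm.~\ref{t:main} the competing mechanism need not be
additive, and the observer may use her prior.

\section{Conclusion}
The optimality of the Laplace mechanism on an interval comes down to the
monotonicity of thresholds (Lem.~\ref{l:thr}) and the term-by-term
comparison of \eqref{e:K} with \eqref{e:L}. The improved remapping is
explicit. It is built from $K$, $r$ and $\theta$ alone, without reference
to the prior or to the function $m$.

Apart from integrability, the proof asks of the loss only that each
difference $d_i$ pass from non-negative to non-positive at $t_i$. This
answers the question in the conclusion of \cite{FMM}: the Lipschitz
condition can be removed. For example, the theorem covers the observer who
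loses $1$ when her guess misses by more than a fixed tolerance, and loses
nothing otherwise.

\end{document}
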